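# On a Short Proof of the Connecting Curve Theorem for Penalty and Exact Penalty Embeddings

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the main theorem of Guddat, Guerra and Nowack on penalty embeddings. Consider a $C^3$ optimization problem with a non-empty compact feasible set. Assume the Enlarged Mangasarian-Fromovitz Constraint Qualification on a ball whose interior contains the feasible set and the starting point. If the penalty embedding is regular in the sense of Jongen, Jonker and Twilt, then a path of stationary points leads from the starting point to a stationary point of the problem. The proof writes the Kuhn-Tucker conditions as one $C^2$ equation and bounds the multipliers by one scalar product. It needs neither piecewise smooth manifolds nor the local structure theory of singularities.

For the exact penalty embedding the printed statement needs a correction, since its starting point is in general not stationary. We prove it when the weight matrix is positive definite and the starting point is the only stationary point at $t=0$ and is non-degenerate. The latter condition is automatic after one factor in the objective is changed.

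## 1 Introduction

Let $f:\mathbb R^n\to\mathbb R$, $h:\mathbb R^n\to\mathbb R^m$ ($m<n$) and $g:\mathbb R^n\to\mathbb R^s$ be of class $C^3$. We study

$$(P)\qquad \min\{f(x)\mid x\in M\},\qquad M:=\{x\mid h(x)=0,\ g(x)\le 0\}$$

through two embeddings $P_i(t)$, $t\in[0,1]$, from Guddat, Guerra and Nowack [8], which go back to [6] and [3]. Fix $x^0,b\in\mathbb R^n$ and numbers $p,q$, and put

$$e(x):=\|x-x^0\|^2+b^Tx-p,\qquad E(p):=\{x\mid e(x)\le0\}.$$

Throughout, $A,B,C$ are symmetric positive definite matrices, and inequalities between vectors are componentwise.

The *penalty embedding* $P_1(t)$, with $w^0<w^1$, minimizes

$$F_1=tf(x)+(1-t)(x-x^0)^TA(x-x^0)+(v-v^0)^TB(v-v^0)+(w-w^0)^TC(w-w^0)$$

subject to

$$th(x)+(1-t)(v-v^0)=0,\quad tg(x)+(1-t)(w-w^1)\le0,\quad e(x)\le0,\quad \|v-v^0\|^2+\|w-w^0\|^2\le q.$$

The *exact penalty embedding* $P_2(t)$, with $m=0$ and $w^1<w^0$, minimizes

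$$F_2=tf(x)+(1-t)\mu(x)^T(w-w^0)+(1-t)(x-x^0)^TA(x-x^0)+(w-w^0)^T[\operatorname{diag}(\alpha-g(x))]^{-1}B(w-w^0)$$

subject to

$$tg(x)-(1-t)(w-w^1)\le0,\quad e(x)\le0,\quad \|w-w^0\|^2\le q.$$

Here $\alpha>g(x^0)$ and $\mu=-[Dg\,Dg^T+\varepsilon^2\operatorname{diag}(g)^2]^{-1}Dg\,Df^T$ with $\varepsilon\ne0$. We write $P_2^*(t)$ for the variant in which the term containing $\mu$ has the factor $t(1-t)$ instead of $1-t$.

These embeddings have the same constraints up to an affine change of variables. For $P_1$ put $u=v-v^0$, $z=w-w^0$, $\delta=w^1-w^0$. For $P_2$ and $P_2^*$ omit $u$ and put $z=w^0-w$, $\delta=w^0-w^1$. With $r=(u,z)$ and $y=(x,r)$, the feasible set $M(t)$ is given by

$$th(x)+(1-t)u=0,\qquad tg(x)+(1-t)(z-\delta)\le0,\qquad e(x)\le0,\qquad \|r\|^2-q\le0,\tag{1.1}$$

where $\delta>0$. The starting point is $y^0=(x^0,0)$. The terms of the objective that are quadratic in $r$ equal $r^TQ(x)r$, where $Q=\operatorname{diag}(B,C)$ for $P_1$, and $Q(x)$ is the symmetric part of $[\operatorname{diag}(\alpha-g(x))]^{-1}B$ otherwise.

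We assume:

- **(B1)** $M$ is non-empty and compact, and $M\subseteq E(\tilde p)$ for some $\tilde p>0$.
- **(B2)** $p>\tilde p$, $q>0$ and $b^Tx^0<p$.

The last inequality says that $e(x^0)<0$, and it is automatic for $b=0$. It is the part of the requirement "$p$ sufficiently large" in [8, Theorems 1.1 and 1.2] that makes $x^0$ an interior point of $E(p)$.

For $P_2$ and $P_2^*$ we also assume:

- **(E1)** For all $x\in E(p)$, the vector $\mu(x)$ is defined, $\alpha>g(x)$, and $Q(x)$ is positive definite.

The first two requirements are needed for $F_2$ to be defined on $M(0)$. The third then holds, for instance, for every diagonal $B$.

**Theorem 1.1** *Assume (B1), (B2) and, for $P_2$ and $P_2^*$, (E1).*

*(i) For $P_1(0)$ and $P_2^*(0)$, the point $y^0$ is the only stationary point, and it is non-degenerate.*

*(ii) If $y=(x,r)$ is stationary for $P_1(1)$, $P_2(1)$ or $P_2^*(1)$, then $x$ is stationary for $(P)$.*

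**Proof.** In all these cases $t\in\{0,1\}$ and the objective is $tf(x)+(1-t)(x-x^0)^TA(x-x^0)+r^TQ(x)r$. Let $y$ be stationary, with multipliers $\lambda$ and $\nu,\rho,\kappa\ge0$ for the four groups of constraints in (1.1). Multiplying the Kuhn-Tucker equation for $r$ by $r$ gives

$$2r^TQ(x)r+(1-t)(\lambda^Tu+\nu^Tz)+2\kappa\|r\|^2=0 .$$

The middle term vanishes for $t=1$ and equals $\nu^T\delta\ge0$ for $t=0$. Hence $r=0$.

For $t=1$ we have $x\in M$, so $e(x)<0$ and $\rho=0$. The remaining conditions are the Kuhn-Tucker conditions of $(P)$.

For $t=0$ the equation for $x$ is $2A(x-x^0)+\rho\nabla e(x)=0$. By convexity, $\rho\,De(x)(x-x^0)\ge\rho\,(e(x)-e(x^0))\ge0$, so $x=x^0$. Conversely, at $y^0$ no inequality is active and the equalities read $u=0$. The objective has gradient $0$ and the positive definite Hessian $2\operatorname{diag}(A,Q(x^0))$ there. $\square$

**Remark 1.2** Theorem 1.2(i) of [8] asserts the following property, and the proof of the main theorem there relies on it.

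- **(E2)** The point $y^0$ is the only stationary point of $P_2(0)$, and it is non-degenerate.

For $F_2$ as printed this is not true in general. No constraint is active at $(y^0,0)$, and $\nabla_wF_2(y^0,0)=\mu(x^0)$. So if $\mu(x^0)\ne0$, no path of stationary points starts at $y^0$ (cf. Example 4.2). We therefore treat $P_2$ under (E2), and $P_2^*$ without it. Remark 5.3 shows what holds for $P_2$ when (E2) fails. $\square$

Our subject is Theorem 3.5 of [8]: under the enlarged constraint qualification and JJT-regularity, a path of stationary points joins $(y^0,0)$ to the level $t=1$. The argument in [8] has three parts:

1. Mangasarian-Fromovitz vectors for all feasible points, for which it refers to [5] and [3].
2. The existence theorem of Gfrerer, Guddat, Wacker and Zulehner [5], in the piecewise smooth setting of Kojima and Hirabayashi [10].
3. The local structure theory of Jongen, Jonker and Twilt [9].

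The same framework was later applied to other embeddings [1, 2].

We use none of these three results. Apart from the definition of the five types, Theorem 3.3 below needs only the implicit function theorem and the classification of one-dimensional manifolds. Several of the ideas are classical. The smoothing substitution (2.2) is that of Zangwill and Garcia [12], the normalization of unbounded multipliers is familiar from Gauvin's theorem [4], and the boundary point argument is standard [11]. Theorems 2.2 and 3.2 are counterparts of Remark 2.2 and Theorem 3.2 of [8]. Our contribution is their short direct proofs, in a form that makes a piecewise analysis unnecessary.

## 2 Theoretical background

Consider a family

$$P(t):\qquad\min\{F(y,t)\mid c_k(y,t)=0\ (k\in K^=),\ \ c_k(y,t)\le0\ (k\in K^\le)\},\qquad y\in\mathbb R^N.$$

The data are $C^3$ on an open set containing all feasible pairs $(y,t)$ with $t\in[0,1]$. As in [8], this smoothness is part of the meaning of JJT-regularity.

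We write $\nabla$ for the gradient in $y$ and $L=F+\sum_k\pi_kc_k$ for the Lagrangian. The set of active indices, equalities included, is $K_0$. A feasible point is *stationary* if $\nabla L=0$ for some $\pi$ with $\pi_k\ge0$ and $\pi_kc_k=0$ for $k\in K^\le$. The stationary pairs $(y,t)$ form the set $\Sigma_{\rm stat}$. A feasible point is a *generalized critical point* if $\nabla F$ and the $\nabla c_k$, $k\in K_0$, are linearly dependent. Every stationary point is one.

For $S\subseteq K_0$ let $T_S:=\{d\mid d^T\nabla c_k=0,\ k\in S\}$. We call $S$ *regular* if the $\nabla c_k$, $k\in S$, are linearly independent and the form $\nabla^2L$ is nonsingular on $T_S$.

**Definition 2.1** ([9], see also [7]) The family is *JJT-regular* with respect to a set of parameters if every generalized critical point with $t$ in this set is of one of five types. We give the definition of Type 1 in full. For the other types we list only the defining conditions that we use. In Types 1–3 the active gradients are linearly independent, so $\pi$ is unique.

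*Type 1 (non-degenerate).* All active inequalities have $\pi_k\ne0$, and $K_0$ is regular.

*Type 2.* Exactly one active inequality $l$ has $\pi_l=0$, and $S=K_0\setminus\{l\}$ is regular. For the vector $\dot y$ determined by

$$\dot y^T\nabla c_k+\partial_tc_k=0\quad(k\in S),\qquad \nabla^2L\,\dot y+\partial_t\nabla L\perp T_S,\tag{2.1}$$

the number $\gamma:=\dot y^T\nabla c_l+\partial_tc_l$ is nonzero.

*Type 3.* All active inequalities have $\pi_k\neq0$, and the form $\nabla^2L$ on $T_{K_0}$ has a one-dimensional kernel, spanned by $\bar d$. For the $\bar\eta$ determined by $\nabla^2L\,\bar d+\sum_{K_0}\bar\eta_k\nabla c_k=0$, the number $\beta_2:=\bar d^T\partial_t\nabla L+\sum_{K_0}\bar\eta_k\partial_tc_k$ is nonzero.

*Type 4.* The projection of $\nabla F$ onto $T_{K_0}$ is nonzero. (The definition requires a certain quadratic form to be nonzero at this projection.)

*Type 5.* We have $|K_0|=N+1$, and the full derivatives $D_{(y,t)}c_k$, $k\in K_0$, are linearly independent. Let $\sum_{K_0}\omega_k\nabla c_k=0$ be the nontrivial relation, unique up to a factor, and write $D_{(y,t)}F=\sum_{K_0}\chi_kD_{(y,t)}c_k$. For the active inequalities, the $\omega_k$ are nonzero and the ratios $\chi_k/\omega_k$ are pairwise distinct. $\square$

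At a stationary point $\nabla F\perp T_{K_0}$, so **no stationary point is of Type 4**.

We now encode the multiplier $\pi_k$ and the slack $\sigma_k$ of each constraint in one real variable $a_k$:

$$(\pi_k,\sigma_k):=\begin{cases}(a_k,\ 0),&k\in K^=,\\ \big(\max\{a_k,0\}^3,\ \max\{-a_k,0\}^3\big),&k\in K^\le.\end{cases}\tag{2.2}$$

The second line is a $C^2$ map and a homeomorphism of $\mathbb R$ onto $\{\pi_k,\sigma_k\ge0,\ \pi_k\sigma_k=0\}$. Hence

$$\Phi(y,a,t):=\big(\nabla L(y,\pi(a),t),\ \ c(y,t)+\sigma(a)\big)$$

is a $C^2$ map whose zeros correspond bijectively to the stationary points together with their multipliers. It has one more variable than it has components.

**Theorem 2.2** *Let $\Phi(y,a,t)=0$. If $(y,t)$ is of one of the five types, then $D\Phi(y,a,t)$ is surjective. If it is of Type 1, then $D_{(y,a)}\Phi(y,a,t)$ is invertible.*

**Proof.** Let $(d,\eta)$ be orthogonal to all columns of $D\Phi$. We show that it is zero. Put $S:=K^=\cup\{k\in K^\le\mid a_k>0\}$. The columns for $a$ give $d\in T_S$ and $\eta_k=0$ for $k\notin K_0$. The columns for $y$ and $t$ then give

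$$\nabla^2L\,d+\sum_{K_0}\eta_k\nabla c_k=0,\tag{2.3}$$

$$d^T\partial_t\nabla L+\sum_{K_0}\eta_k\partial_tc_k=0.\tag{2.4}$$

*Type 1.* Here $S=K_0$. By (2.3), $\nabla^2L\,d\perp T_S$. Since $S$ is regular, $d=0$ and then $\eta=0$. We did not use (2.4), which proves the second assertion.

*Type 2.* Multiply (2.3) by $\dot y$ and add (2.4). By (2.1) the result is $\eta_l\gamma=0$. So $\eta_l=0$, and the argument for Type 1 applies to $S$.

*Type 3.* Here $S=K_0$, and (2.3) gives $(d,\eta)=\tau(\bar d,\bar\eta)$ for some $\tau$. Then (2.4) reads $\tau\beta_2=0$.

*Type 5.* On $K_0$ we have $\pi=\tau\omega-\chi$ for some $\tau$, so at most one active inequality has $\pi_k=0$. The active gradients span $\mathbb R^N$, and they still do after deleting one with $\omega_k\ne0$. Thus $T_S=\{0\}$ and $d=0$. Now (2.3) and (2.4) say that $\sum_{K_0}\eta_kD_{(y,t)}c_k=0$, so $\eta=0$. $\square$

The only global result we need is the following classical one (see the appendix of [11], whose arc length proof works for each $k\ge1$).

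**Theorem 2.3** *A connected one-dimensional $C^k$ submanifold of a Euclidean space, possibly with boundary, is $C^k$-diffeomorphic to a circle or an interval. In particular, if it has exactly one boundary point, it is a half-open interval and is not compact.* $\square$

## 3 On the connecting curve

**Definition 3.1** ([5], [8]) The *Enlarged Mangasarian-Fromovitz Constraint Qualification* (EnMFCQ) holds if, for every $x\in E(p)$, the rows of $Dh(x)$ are linearly independent and some $\xi\in\mathbb R^n$ satisfies

$$h(x)+Dh(x)\xi=0,\qquad g_j(x)+Dg_j(x)\xi<0\ \text{ if } g_j(x)\ge0,\qquad De(x)\xi<0\ \text{ if } e(x)=0.\quad\square$$

From now on the constraints are those of (1.1), and

$$Z:=\{(y,a,t)\mid \Phi(y,a,t)=0,\ 0\le t\le1\}.$$

**Theorem 3.2** *Assume the EnMFCQ and $q>0$. Then $Z$ is compact, for any objective that is $C^1$ near the feasible pairs $(y,t)$ with $t\in[0,1]$.*

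**Proof.** These pairs form a compact set, so it suffices to bound the multipliers. Suppose $\|\pi\|\to\infty$ along a sequence in $Z$. Divide $\nabla L=0$ by $\|\pi\|$ and pass to a convergent subsequence. We obtain $t\in[0,1]$, $y\in M(t)$ and $(\lambda,\nu,\rho,\kappa)\ne0$, where $\nu,\rho,\kappa$ are nonnegative and vanish for inactive constraints, such that

$$t\,Dh^T\lambda+t\,Dg^T\nu+\rho\nabla e=0,\qquad(1-t)\lambda+2\kappa u=0,\qquad(1-t)\nu+2\kappa z=0.\tag{3.1}$$

If $\nu_j>0$, then $t>0$ and $g_j(x)\ge0$. Indeed, the constraint is active, so $tg_j(x)=(1-t)(\delta_j-z_j)$. For $t=1$ this gives $g_j(x)=0$. For $t<1$ the last equation of (3.1) forces $z_j<0$, and so $tg_j(x)>0$.

Take $\xi$ from Definition 3.1 and form the scalar product of (3.1) with $(\xi,-u,-z)$. The coefficient of $\lambda$ is $t\,Dh\,\xi-(1-t)u=-th-(1-t)u=0$. Using complementarity in the other terms, we get

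$$\sum_j\nu_j\big[t\,(g_j+Dg_j\xi)-(1-t)\delta_j\big]+\rho\,De\,\xi-2\kappa q=0.\tag{3.2}$$

Every positive multiplier in (3.2) has a negative coefficient. Hence $\nu=0$ and $\rho=\kappa=0$. Now (3.1) gives $t\,Dh^T\lambda=0$ and $(1-t)\lambda=0$. The rows of $Dh$ are independent, so $\lambda=0$, a contradiction. $\square$

**Theorem 3.3** (cf. [8, Theorem 3.5]) *Consider one of the embeddings $P_1(t)$, $P_2(t)$, $P_2^*(t)$, with parameters chosen as in Section 1. Assume:*

*(a) $f,h,g$ are of class $C^3$;*

*(b) (B1), (B2) and the EnMFCQ hold;*

*(c) the embedding is JJT-regular with respect to $(0,1]$;*

*(d) for $P_2^*$, (E1) holds; for $P_2$, (E1) and (E2) hold.*

*Then there is a $C^2$ path in $\Sigma_{\rm stat}$, with $0\le t\le1$, from $(y^0,0)$ to a point $(\hat x,\hat r,1)$, where $\hat x$ is stationary for $(P)$. If $n>1$, every stationary point with $t\in[0,1]$ is of Type 1, 2 or 3. If $n=1$, the only further possibility is Type 5.*

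**Proof.** By Theorem 1.1(i), or by (E2), the only stationary point at $t=0$ is $y^0$, and it is of Type 1. Its multiplier is unique, so $\Phi$ has exactly one zero $\zeta^0$ with $t=0$.

Let $U$ be the open set on which $\Phi$ is defined and $D\Phi$ is surjective, and let

$$\Gamma:=\{(y,a,t)\in U\mid\Phi(y,a,t)=0,\ t\ge0\}.$$

By (c) and Theorem 2.2, $Z\subseteq\Gamma$ and $D_{(y,a)}\Phi(\zeta^0)$ is invertible. By the implicit function theorem, $\Gamma$ is therefore a one-dimensional $C^2$ manifold whose only boundary point is $\zeta^0$.

The component of $\zeta^0$ is closed in $\Gamma$, and by Theorem 2.3 it is not compact. So it is not contained in the compact set $Z$, and it has a point with $t>1$. Follow it from $\zeta^0$ until $t$ first equals $1$, and drop the variable $a$. This gives the required path. Theorem 1.1(ii) shows that $\hat x$ is stationary for $(P)$.

Finally, no stationary point is of Type 4. Type 5 requires $N+1=n+m+s+1$ active constraints. Since (1.1) has only $m+s+2$ constraints, this forces $n=1$. $\square$

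## 4 Illustrative examples

**Example 4.1** This example shows how (2.2) handles a change of the active set. For $\min\{\frac12(y-t)^2\mid y\le\frac12\}$, the stationary points form the broken line $y=\min\{t,\frac12\}$, with a point of Type 2 at the corner. The zero set of $\Phi$ is the $C^2$ curve

$$y=\tfrac12-\max\{-a,0\}^3,\qquad t=\tfrac12+a^3,\qquad a\in\mathbb R .$$

Its projection to the $(y,t)$-plane passes the corner with velocity zero.

**Example 4.2** This example concerns Remark 1.2. Take $n=s=1$, $f(x)=x$, $g(x)=x^2-1$ and

$$x^0=2,\quad b=0,\quad \tilde p=9,\quad p=16,\quad q=1,\quad \alpha=36,\quad \varepsilon=1.$$

Then $E(p)=[-2,6]$ and $\mu(x)=-2x/(x^2+1)^2$. Conditions (B1), (B2) and (E1) hold, and the EnMFCQ holds with $\xi=-x$. But $\mu(x^0)=-4/25$, so $y^0$ is not stationary for $P_2(0)$, whatever $A$ and $B$ are.

## 5 Concluding remarks

**Remark 5.1** A $C^2$ path is in particular piecewise $C^2$, as required in [8]. One can also obtain finitely many $C^2$ pieces with nonzero velocity up to their ends.

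If $a_l=0$ for an inequality $l$ at a point of $\Gamma$, the column $\partial\Phi/\partial a_l$ vanishes. The other columns then form an invertible matrix, so $l$ is unique and $a_l$ is a local coordinate on $\Gamma$. Such points are thus isolated, and they cut our arc into finitely many pieces.

The map $\Phi$ depends on $a_l$ only through $(\pi_l,\sigma_l)$, and it is affine in this pair. By the implicit function theorem, the other variables are $C^2$ functions of $\pi_l$ on one side of such a point and of $\sigma_l$ on the other. Each closed piece is therefore a $C^2$ arc with nonzero velocity in the variables $(y,\pi,\sigma,t)$.

Suppose that $(\dot y,\dot t)=0$ somewhere on a piece. Then $\dot\sigma=0$, $\dot\pi\ne0$ and $\sum_k\dot\pi_k\nabla c_k=0$. The line in the direction $\dot\pi$ solves the equations defining the piece, so by local uniqueness the piece lies on this line. Hence $(y,t)$ is constant on the piece, and we may omit it. $\square$

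**Remark 5.2** For the existence of the path, JJT-regularity was used only to make $D\Phi$ surjective on $Z$. If this surjectivity is assumed in place of (c), then a $C^2$ objective and $C^2$ constraints suffice, and the same proof gives a $C^1$ path. This is the counterpart of [8, Corollary 3.7]. $\square$

**Remark 5.3** For the printed embedding $P_2$, assume (a), (b), (c) and (E1). Instead of (E2), assume only that all stationary points of $P_2(0)$ are non-degenerate. Then at least one of them is joined by a $C^2$ path in $\Sigma_{\rm stat}$ to a stationary point at $t=1$.

To see this, multiply the term containing $\mu$ in $F_2(\cdot,0)$ by $\theta\in[0,1]$, and let $\Phi_\theta(y,a)$ be the corresponding map at $t=0$. By the proof of Theorem 3.2, the zeros of all $\Phi_\theta$ lie in one compact set. By Theorems 1.1(i) and 2.2, $\Phi_0$ has a single zero, with invertible derivative. All zeros of $\Phi_1$ also have invertible derivative, so homotopy invariance of the Brouwer degree shows that their number is odd. Thus $\Gamma$ has an odd number of boundary points. One of them lies on a half-open component, and the proof of Theorem 3.3 applies to that component. $\square$
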